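# ON THE MATRICES WHOSE LINEAR PROGRAMS HAVE A MAXIMUM SET OF INTEGER-VALUED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picard and Queyranne proved that the linear vertex packing problem has an optimal solution which is integer in every variable that is integer in some optimal solution. We determine the integer matrices for which this holds for all objectives, all integer right-hand sides and all integer bounds. The condition is that no row obtained by eliminating variables, with coprime integer multipliers of minimal support, has two entries outside {0, 1, −1}. Total unimodularity is the case in which no such row has even one. For these matrices the solution is found with O(n²) linear programs. We also describe, and recognize in polynomial time, the smaller class in which the integer values of any optimal solution may be kept.

## 1. INTRODUCTION

Let A be an m×n integer matrix, let b, l, u be integer vectors, and let c be a real vector. We consider the linear program

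  (LP)  Max cX s.t. AX ≤ b, l ≤ X ≤ u,

always assumed feasible. Write I(X) for the set of indices j such that x_j is an integer. We say that (LP) has a *maximum set* if some optimal solution X* satisfies I(X) ⊆ I(X*) for every optimal solution X. The submatrix of A with rows R and columns J is denoted A[R,J].

Two classical results provide maximum sets:

(i) If A is totally unimodular, (LP) has an integer optimal solution. By the theorem of Hoffman and Kruskal [7], no other matrix guarantees this for all data.

(ii) If A is the edge-vertex incidence matrix of a graph and b = 1, l = 0, u = 1, then (LP) is the linear vertex packing problem. Picard and Queyranne [13] proved that it has a maximum set. Their motivation was the *persistency* theorem of Nemhauser and Trotter [12], by which the integer values of an optimal solution extend to an optimal packing.

These ideas have since been carried over to other half-integral relaxations: roof duality [5], bisubmodular and k-submodular relaxations [8], and systems with two coefficients ±1 per row [6, 10]. The known limits of the theory concern persistency. It fails for the stronger inexact formulations of vertex packing that satisfy some mild conditions [16]. It may also fail once a row has three variables or a coefficient 2 [10]. The theorem of Hoffman and Kruskal has been extended to vertices with a prescribed denominator [1, 4].

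We ask which matrices give a maximum set for all b, l, u and c. We know of no earlier treatment of this question.

Call an integer row vector y *elementary* if its entries have greatest common divisor 1 and, for some set C of columns, y has minimal support among the nonzero solutions of

  (yA)_j = 0 for all j ∈ C.

We then call yA a *derived row*. It is what remains when the variables of C are eliminated from a minimal set of constraints. Taking C = ∅ gives the rows of A themselves. An integer is *large* if its absolute value is at least 2. A matrix is totally unimodular exactly when no derived row has a large entry (cf. [4, Section 3]). The answer to our question is the condition

  (∗) *no derived row of A has two large entries.*

Section 2 proves that (∗) is necessary and sufficient, and that it remains necessary when only the bounds 0 ≤ X ≤ 1 are allowed. The class so obtained contains programs that are neither half-integral nor persistent, and it excludes some half-integral ones. Section 3 gives a polynomial algorithm that attains the maximum set under (∗). The algorithm of [13] never revises an integer value, and Section 4 determines the matrices for which this is always safe.

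Elimination is a familiar tool for integer feasibility when rows have two coefficients ±1 [9, 17], or when the eliminated variable has unit coefficients [14]. Under (∗), rows may be long and every column may contain large entries.

## 2. THE MATRICES THAT HAVE A MAXIMUM SET

We use three standard facts.

(E1) Up to scaling, y is elementary if and only if (y, yA) has minimal support among the nonzero vectors of the form (w, wA).

(E2) If y is elementary with support R, then C may be chosen so that |C| = |R| − 1 and A[R,C] has rank |C|. In that case A[R, C∪{j}] is nonsingular whenever (yA)_j ≠ 0. Conversely, each row of the inverse of a nonsingular submatrix, completed by zeros, is proportional to an elementary vector.

(E3) Every vector of a linear subspace of ℝ^N is a sum of support-minimal vectors of that subspace, each of which agrees with it in sign wherever the summand is nonzero [15].

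A *cell* is a nonempty set F = {X : b′ ≤ AX ≤ b, l ≤ X ≤ u} with b′, b, l, u integer. The optimal solutions of (LP) form a cell, since they are obtained by turning some inequalities into equations. For an integer α, the section

  F[i,α] = {X ∈ F : x_i = α}

is a cell if it is nonempty. An index j is *attainable* in F if x_j is an integer at some point of F.

**LEMMA I.** Let F be a cell, let i ≠ j, and let α, β be integers such that no point of F has x_i = α and x_j = β. Then there are integers p, q with

  p(α − z_i) + q(β − z_j) ≥ 1 for all Z ∈ F.  (2-1)

Moreover, either |p| + |q| = 1, or p and q are the entries i and j of a derived row.

*Proof:* If α or β violates a bound of F, that bound gives (2-1). Otherwise let D be the box l ≤ X ≤ u with x_i and x_j fixed at α and β. Define

  φ(y) = min{yAX : X ∈ D} − max{yh : b′ ≤ h ≤ b}.

The image of D under A is disjoint from the box [b′, b], so φ(y) > 0 for some y. The function φ is linear on each cone in which the weak signs of the entries of (y, yA) are fixed. By (E1) and (E3), we may therefore take y elementary. Then φ(y) is an integer, so φ(y) ≥ 1.

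Let Z ∈ F, and let X ∈ D agree with Z outside {i, j}. Then yAX − yAZ ≥ φ(y) ≥ 1. This is (2-1) with p = (yA)_i and q = (yA)_j. ∎

**LEMMA II.** Assume (∗). Let X be a point of a cell F with x_i integer, and suppose that j is not attainable in F[i,x_i]. Put μ = ⌊x_j⌋ + 1/2. Then every Z ∈ F with |z_j − μ| ≥ 1/2 satisfies

  |z_i − x_i| ≥ 2|z_j − μ| > |z_j − x_j|.  (2-2)

*Proof:* Changing the sign of column j if necessary, we may suppose z_j ≥ β, where β = μ + 1/2. Apply Lemma I with α = x_i and this β.

At the point X, (2-1) reads q(β − x_j) ≥ 1. As 0 < β − x_j < 1, we get q ≥ 2, and then |p| ≤ 1 by (∗). At the point Z, (2-1) gives

  |z_i − x_i| ≥ p(α − z_i) ≥ 1 + 2(z_j − β) = 2(z_j − μ).

The second inequality of (2-2) holds because |x_j − μ| < 1/2 ≤ |z_j − μ|. ∎

**LEMMA III.** Assume (∗). If each index of a set S is attainable in a cell F, then S ⊆ I(X) for some X ∈ F.

*Proof:* We use induction on |S|, for all cells at once. The case |S| ≤ 1 is clear. Otherwise take distinct i, j ∈ S. By induction, F has a point X that is integer on S − {j} and a point Z that is integer on S − {i}.

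Suppose j is attainable in F[i,x_i]. This section contains X, so every index of S − {i} is attainable in it. Induction applied to the section gives a point that is integer on S. The same argument works if i is attainable in F[j,z_j].

In the remaining case Lemma II applies both to X and to Z. It gives

  |z_i − x_i| > |z_j − x_j| and |x_j − z_j| > |x_i − z_i|,

which is impossible. ∎

When (∗) fails, a counterexample with arbitrary bounds is easy to produce. The next lemma finds one inside the unit cube.

**LEMMA IV.** If (∗) fails, there are a submatrix B = A[R,J], an integer vector h and indices i, j ∈ J with the following property. On the set {X ∈ [0,1]^J : BX = h}, each of x_i and x_j is integer somewhere, but they are never integer together.

*Proof:* Among the elementary vectors whose derived row has two large entries, choose y with a support R of least size. Let α and β be large entries of yA, in columns i₀ and j₀. Take C as in (E2), and put J = C ∪ {i₀, j₀} and B = A[R,J].

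The rank of B is |R| = |J| − 1. Hence the sets L(h) = {X ∈ ℝ^J : BX = h}, with h integer, are parallel lines. Let d be their direction.

Call a segment [X¹, X²] of such a line *bad* if neither of I(X¹), I(X²) contains the other. Bad segments exist. Indeed, choose h with yh = 1. Then L(h) contains points at which the coordinates i₀, j₀ equal (0, 1/β) and (1/α, 0).

Each end of a bad segment is determined by BX = h and by an integer value of one nonconstant coordinate. All these ends thus have a common denominator, and there is a shortest bad segment [X¹, X²] ⊂ L(h). Choose

  i ∈ I(X¹) − I(X²), j ∈ I(X²) − I(X¹).

We claim that no nonconstant coordinate is integer at an interior point of this segment. Suppose that t_k is an integer at an interior point T, with d_k ≠ 0. The shorter segments [X¹, T] and [T, X²] are not bad, so I(T) is comparable with both I(X¹) and I(X²). This leaves two cases.

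(i) I(T) ⊇ I(X¹) ∪ I(X²). The point 2T − X¹ of L(h) is integer in coordinate i and not in coordinate j. With X² it forms a shorter bad segment, a contradiction.

(ii) I(T) ⊆ I(X¹) ∩ I(X²). Then k ≠ i, j, and x¹_k, t_k, x²_k are distinct integers. Hence

  |x¹_k − x²_k| ≥ 2.  (2-3)

Let W be the space of vectors w, supported in R, such that wB vanishes outside {i, j, k}. Write (p, q, s) for these three entries of wB. The map w ↦ (p, q, s) is a bijection from W onto the plane

  p d_i + q d_j + s d_k = 0,

and d_i, d_j, d_k are all nonzero. In particular, a nonzero w has at most one zero among p, q, s.

Let w be a support-minimal vector of W, scaled to coprime integers. It is elementary. Since dim W = 2, its support is smaller than R, so wA has at most one large entry. Evaluating wBX = wh at X¹ shows that q x¹_j is an integer, so q ≠ ±1. Evaluating at X² shows that p ≠ ±1. Thus one of p, q is zero, the other is large, and s = ±1.

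The support-minimal vectors span W. So, up to sign, there are exactly two such vectors w′ and w″, with triples

  (p, 0, 1) and (0, q, 1), where p and q are large.

Their supports are disjoint. Otherwise a nonzero combination of them would vanish at a common index, and its support would contain that of a third support-minimal vector. We can therefore choose an integer vector h′ with w′h′ = 0 and w″h′ = 1. On L(h′) we have

  p x_i + x_k = 0, q x_j + x_k = 1.

At x_k = 0 this gives (x_i, x_j) = (0, 1/q), and at x_k = 1 it gives (−1/p, 0). These points bound a bad segment, which by (2-3) is shorter than [X¹, X²]. This contradiction proves the claim.

By the claim, an integer translation carries [X¹, X²] into [0,1]^J. It changes only h. The line leaves the cube at X¹ through coordinate i and at X² through coordinate j, so it meets the cube exactly in the segment. On the segment, x_i is integer only at X¹, and x_j only at X². ∎

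**THEOREM V.** For an integer matrix A, the following are equivalent.

(a) (LP) has a maximum set for all integer b, l, u and all c.

(b) (LP) has a maximum set for l = 0, u = 1, all integer b and all c.

(c) No derived row of A has two large entries.

*Proof:* Lemma III, applied to the cell of optimal solutions, shows that (c) implies (a). Clearly (a) implies (b).

If (c) fails, take R, J and h from Lemma IV. Let b equal h on R, and make its other entries so large that their rows are redundant on the unit cube. Let cX be the sum of the entries of AX in the rows R, minus the sum of the variables outside J. The optimal solutions are then the points of the set in Lemma IV, completed by zeros. So (b) fails. ∎

*Applications:* We work out the criterion for four families. In each, the data range as in Theorem V.

(i) *One scaled column.* Multiply one column of a totally unimodular matrix by a nonzero integer. The elementary vectors do not change, and only this column can carry a large entry. So (∗) holds, and the vertices may have any prescribed denominator.

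Persistency may fail here. In the following example from [10], Min 3x₁ + x₂ subject to 2x₁ + x₂ ≥ 2 on the unit square, the linear optimum is (1/2, 1) and the only integer optimum is (1, 0).

(ii) *The c-matching matrix.* Let A be the vertex-edge incidence matrix of a loopless graph, the matrix of the dual program in [13]. Then (∗) holds if and only if each component has at most one odd cycle.

Indeed, the elementary vectors are the proper ±1 colourings of the trees in the graph, completed by zeros. The large entries of a derived row are the edges whose ends have the same colour, and each such edge closes an odd cycle with the tree.

Conversely, let D₁ ≠ D₂ be odd cycles in one component, and let e be an edge of D₁ not in D₂. Colour a spanning tree of the component that contains D₁ − e. Then e and some edge of D₂ both give large entries.

(iii) *Bipartite vertex packing with a side constraint.* Let A be the edge-vertex incidence matrix of a bipartite graph with sides V₁, V₂, together with one integer row a. Put σ(K) = a(K∩V₁) − a(K∩V₂). Then (∗) fails if and only if there are two disjoint connected vertex sets on which σ is large.

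To see this, change the signs of the columns in V₂. Each edge row now sums to zero, and σ(K) is the sum of the last row over K. Given two such sets, add multiples of the edges of their spanning trees to the last row, so as to cancel all entries but one in each set. The multipliers are forced, so the result is a derived row. It contains both values of σ.

Conversely, let y be elementary with two large entries in yA. The edge rows are totally unimodular, so y uses the last row, with some multiplier t. By (E1), the edges used contain no cycle and no path between two nonzero entries of yA. They form a forest. On each tree K, isolated vertices included, yA has at most one nonzero entry, equal to tσ(K). Working inwards from the leaves shows that t divides every edge multiplier. So t = ±1, and two of the trees have large σ.

For instance, let a be the incidence vector of four vertices s₁, t₁ ∈ V₁ and s₂, t₂ ∈ V₂. Then (∗) holds exactly when there are no two vertex-disjoint paths joining s₁ to t₁ and s₂ to t₂. This is the case for a plane graph whose outer cycle meets s₁, s₂, t₁, t₂ in that order.

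(iv) *Two variables per inequality.* Let each row have at most two nonzero entries, and regard the rows with two as edges on the set of columns. The support R of an elementary vector is connected, so it meets at most |R| + 1 columns. By (E2), at least |R| − 1 of these are eliminated. A derived row thus has at most two nonzero entries. If it has two, R is a tree whose leaves are not eliminated, hence a path joining them.

For a path, let d be a nonzero integer solution of its homogeneous equations. The number |y_e a_{ev} d_v| is the same for every edge e of the path and each end v of e. If each edge has an entry ±1, this number is the least common multiple of the d_v. Therefore (∗) holds if and only if each edge has an entry ±1 and, on every path, the value of d at one of the ends is a multiple of all its values.

## 3. ALGORITHM FOR ATTAINING THE MAXIMUM SET

Under (∗), the maximum set consists of the variables whose range over the optimal solutions contains an integer. Finding a solution that attains it needs more care, because an integer value of one variable may exclude all integer values of another. Lemma II suggests treating the variable with the shortest range first.

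*Fixing procedure:*

(1) Starting: solve (LP), and let F be the set of optimal solutions.

(2) Ranging: compute the minimum and the maximum of each variable on F. Let S be the set of indices whose range contains an integer and is not a single point. If S is empty, output any point of F and stop.

(3) Choosing: take i ∈ S with the shortest range. If an integer α lies strictly inside this range, replace F by F[i,α] and go to step (2).

(4) Testing: otherwise, among the at most two integers in the range, find α such that every index of S is attainable in F[i,α]. Replace F by F[i,α] and go to step (2).

**THEOREM VI.** If A satisfies (∗), the fixing procedure finds an optimal solution of (LP) with the maximum set by solving O(n²) linear programs. For rational c it runs in polynomial time.

*Proof:* We show that no step loses an attainable index. Constant variables are unaffected, so only the indices of S matter. In step (4), a suitable α exists by Lemma III.

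Suppose that step (3) loses j ∈ S, and let δ be the maximum of |z_i − α| on F. Take μ from Lemma II, applied to any point of F[i,α]. Every Z ∈ F with |z_j − μ| ≥ 1/2 satisfies |z_j − μ| ≤ δ/2. Such a point exists, since j is attainable in F, so δ ≥ 1. Hence |z_j − μ| ≤ δ/2 on all of F, and the range of x_j has length at most δ. But α is interior to the range of x_i, which is therefore longer than δ. This contradicts the choice of i.

At termination, each attainable index belongs to a constant, and hence integer, variable. Each pass fixes a new variable and solves O(n) linear programs. These have the original constraints, the equation fixing cX at its optimal value, and the fixings made so far. ∎

In particular, under (∗), (LP) has an integer optimal solution if and only if each variable separately can be integer at optimality. Taking c = 0 solves the integer feasibility problem in polynomial time.

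This cannot be extended to two large entries per derived row unless P = NP. By application (iv), that class contains all systems with two variables per inequality, and their integer feasibility problem is NP-complete [11].

*Application:* Take c = 0 and the constraints

  x₁ + 2x₂ ≥ 1, −x₁ + 2x₂ ≤ 1, 0 ≤ X ≤ 1.

Condition (∗) holds, and F is the triangle with vertices (0, 1/2), (1, 0), (1, 1). Both ranges are [0,1]. If x₁ is chosen, step (4) rejects α = 0 and accepts α = 1, and the next pass reaches an integer point. A method that started from (0, 1/2) and kept its integer value would stop short of the maximum set.

## 4. THE MATRICES FOR WHICH INTEGER VALUES MAY BE KEPT

The procedures of [12, 13] and [10, Remark 9] keep every integer value once it has been found. We show that this is always safe exactly when

  (∗∗) *a derived row with a large entry has no other nonzero entry.*

The support of an elementary vector lies in one component of the bipartite graph of nonzero entries of A. We may thus treat the components separately, and we call A *connected* if there is only one. A row is *long* if it has at least three nonzero entries.

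An *obstruction* is a submatrix that is not totally unimodular, although all its proper submatrices are. It is either a single large entry or a square (0, ±1)-matrix M. In the second case, by a theorem of Camion and Gomory ([2]; see [3, Chapter 6]), every entry of M⁻¹ is ±1/2, and every row of M has a positive even number of nonzero entries.

Say that a set R of rows *locks* a nonempty set H of columns, with *witness* ξ, if A[R,H] is square and nonsingular, A[R,H]ξ is integer, and no entry of ξ is an integer. The rows of an obstruction lock its columns, with any column of its inverse as witness.

**LEMMA VII.** Assume (∗∗), and let R lock H with witness ξ.

(i) The rows of R vanish outside H.

(ii) Let a row r have nonzero entries both inside and outside H. Then A[r,H]ξ is not an integer, r has exactly one nonzero entry outside H, say in column k, and R∪{r} locks H∪{k}.

*Proof:* (i) For j ∈ H, let y be the elementary vector proportional to row j of A[R,H]⁻¹. Then (yA)_j ξ_j is an integer and (yA)_j ≠ 0, so (yA)_j is large. By (∗∗), yA vanishes outside H. As j runs over H, these vectors y span ℝ^R, and (i) follows.

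(ii) If A[r,H]ξ were an integer, we could exchange r for a suitable row of R and still lock H. This would contradict (i). So it is not an integer.

Let k ∉ H be a column in which r is nonzero. That entry is ±1 by (∗∗). Extend ξ to H∪{k} so that row r vanishes on it. Then ξ_k is not an integer, and R∪{r} locks H∪{k}. By (i), r vanishes outside H∪{k}. ∎

**THEOREM VIII.** For a connected integer matrix A, the following are equivalent.

(a) For all integer b, l, u, all c and every optimal solution X of (LP), some optimal solution has the maximum set and agrees with X on I(X).

(b) A satisfies (∗∗).

(c) Each row with at least two nonzero entries has all its entries in {0, 1, −1}. Moreover, for each long row, with support T, a totally unimodular matrix is obtained from A by deleting any one column of T if |T| is odd, and any two columns of T if |T| is even.

Consequently, property (a) can be tested in polynomial time for every integer matrix.

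*Proof:* *(b) implies (a).* In the proof of Lemma II, q ≥ 2 now forces p = 0. Then (2-1) gives z_j < μ + 1/2 throughout F, and by symmetry z_j > μ − 1/2. So an index that is not attainable in a nonempty section of F is not attainable in F. Fix the variables of I(X) one at a time at their values in X. No attainable index is lost, and Lemma III finishes the argument.

*(a) implies (b).* Let y be elementary with support R, with (yA)_j large and (yA)_i ≠ 0 for some i ≠ j. Take C as in (E2), put J = C∪{i, j}, and choose an integer h with yh = 1. The line A[R,J]X = h has exactly one point with x_i = 0, and x_j is fractional there. It also has a point with x_j = 0.

Choose bounds that contain both points and fix the variables outside J at zero. Let b equal h on R and be redundant elsewhere, and let c be the sum of the rows in R. The optimal solutions are the points of the line within the bounds. The first point violates (a).

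*(b) implies (c).* The first assertion holds because the rows of A are derived rows. Let T be the support of a long row, and let H be the column set of an obstruction.

By connectedness and Lemma VII(ii), H can be enlarged one column at a time, through locked sets, to the set of all columns. By the same lemma, each of these sets H′ satisfies

  |T − H′| ∈ {0, 1, |T|}.

This number falls by at most one at each step and ends at 0. Since |T| ≥ 3, it cannot start at |T|. Thus |T − H| ≤ 1.

In particular |H| ≥ 2, so the obstruction has a witness with entries ±1/2. If |T − H| = 1, Lemma VII(ii) says that a sum of |T| − 1 terms ±1/2 is not an integer, so |T| is even. We have shown that, for every obstruction and every long row,

  T ⊆ H if |T| is odd, and |T − H| ≤ 1 if |T| is even.  (4-1)

This is a restatement of the second assertion of (c).

*(c) implies (b).* Let y be elementary with support R and with (yA)_j large. Take C as in (E2), and put J = C∪{j} and N = A[R,J]. Row j of N⁻¹ is y/(yA)_j, which is not an integer vector. So N contains an obstruction A[R₀,H₀].

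The rows of R₀ vanish outside H₀. For a single large entry, this is the first assertion of (c). Otherwise each of these rows has a positive even number of nonzero entries in H₀. This settles the rows that are not long, and (4-1) settles the long ones.

Choose a maximal pair R′, H′ such that

  R₀ ⊆ R′ ⊆ R, H₀ ⊆ H′ ⊆ J, |R′| = |H′|,

and the rows of R′ vanish outside H′. Suppose that a row r ∈ R − R′ has a nonzero entry in H′. It has at most one nonzero entry outside H′, either because it is not long or by (4-1). Since N is nonsingular, it does have one in J − H′. We could then enlarge the pair, a contradiction.

So N is block diagonal, with A[R′,H′] as one block. Row j of N⁻¹ has the whole of R as its support, so R′ = R. Hence yA vanishes outside J, and its only nonzero entry is in column j.

Finally, (c) requires O(n²) tests of total unimodularity, each of which takes polynomial time [18, Chapter 20]. ∎

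Condition (c) holds for totally unimodular matrices. It also holds for edge-vertex incidence matrices, which have no long rows, so the theorem of Picard and Queyranne is included. It holds for some matrices of neither kind as well, such as the three edges of a triangle together with its clique row.

We have not determined the complexity of testing (∗). The problem is in co-NP, since an elementary vector certifies failure. By application (iii), it contains the two disjoint paths problem.
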